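\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\Var}{\operatorname{Var}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of the superposition threshold for equiangular frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ivanitskiy, Jasper, King, and Mixon determined the largest sparsity at which $\ReLU(W^\top Wx+b)$ can recover the support of every binary vector $x$, where $W$ is a real $d\times n$ equiangular tight frame with $n>d+1$. Their proof uses strongly regular graphs, Naimark complements, an integrality theorem, and several cases. We give a short proof that uses none of these. The columns of $W$ satisfy an affine dependence, and its largest coefficient identifies a feature at which recovery fails. The argument does not require tightness, so the same threshold, expressed in terms of coherence, holds for any $n>d+1$ equiangular unit vectors in $\bR^d$. We also shorten the proof of the companion theorem for Gaussian matrices, with the same constants.
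\end{abstract}

\section{Introduction}

How many features can be active at once before a neural network mistakes one for another? Ivanitskiy, Jasper, King, and Mixon~\cite{IJKM} answered this question exactly in a toy model whose features are stored along a real equiangular tight frame. A standard coherence estimate guarantees success up to a certain number of features, and the difficulty is to show that one more feature can cause an error. The purpose of this paper is to deduce that error from two linear equations.

\subsection{Superposition and frames}

In the toy model of~\cite{Elhage}, a layer of $d$ neurons stores $n>d$ features by assigning them the columns $w_1,\ldots,w_n$ of a matrix $W\in\bR^{d\times n}$. A sparse vector $x$ of features is stored as $Wx$ and read back as
\[
\hat{x}:=\ReLU(W^\top Wx+b),
\]
where $b\in\bR^n$ is a bias and $\ReLU$ replaces negative entries by zero. As in~\cite{IJKM}, we take $x\in\{0,1\}^n$ and ask for $\hat{x}$ and $x$ to have equal supports. We write $\|x\|_0$ for the size of the support of $x$, $\one$ for the all-ones vector, and $[n]$ for $\{1,\ldots,n\}$.

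Call $W$ \emph{equiangular} with \emph{coherence} $\mu$ if its columns are unit vectors and $|\ip{w_i}{w_j}|=\mu$ whenever $i\neq j$. If $n>d$, the columns cannot be orthonormal, so $\mu>0$. An equiangular $W$ is an \emph{equiangular tight frame (ETF)} if $WW^\top$ is a multiple of the identity.

\subsection{A square and a tetrahedron}

A small example shows what governs recovery. Consider the four diagonals of a cube, oriented so that they point to the corners of one face:
\[
W=\frac{1}{\sqrt3}\begin{pmatrix}1&1&1&1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.
\]
This is an ETF with $\mu=1/3$. Since $w_1+w_2=w_3+w_4$, two active features are already too many. Now negate $w_3$ and $w_4$. The result is again an ETF with $\mu=1/3$, but its columns form a regular tetrahedron, distinct columns have inner product $-1/3$, and $b=0$ recovers any three active features. The relevant difference is that the vertices of a square are affinely dependent, while those of a tetrahedron are not. Once $n>d+1$, no choice of orientations avoids an affine dependence.

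\subsection{Outline}

Section~\ref{sec:approaches} compares our argument with the original one and gives the sources of its ingredients. Section~\ref{sec:model} states the two worst-case theorems of~\cite{IJKM}. Our main target is the exact threshold for ETFs, which is contained in Theorem~\ref{thm:main} and proved from the definitions in Section~\ref{sec:main}. The companion estimate for Gaussian matrices is Theorem~\ref{thm:gauss}, which is proved independently in Section~\ref{sec:gauss}. We do not revisit the random-support theorem of~\cite{IJKM}, whose proof is already a direct application of Bernstein's inequality.

\section{Approaches to the Threshold}\label{sec:approaches}

Feature $i$ is hardest to read in two situations: it is inactive while features positively correlated with it are active, or it is active along with features negatively correlated with it. To force an error, one therefore looks for a row of $W^\top W$ with enough entries of both signs. This reduction is from~\cite{IJKM}. The two proofs differ in how they find the row.

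\subsection{The original approach: Strongly regular graphs}

The correspondence between real ETFs and strongly regular graphs is used in~\cite[Proposition~13]{IJKM} to bound from below the number of entries of each sign in all rows but one. That bound must then be compared with $1/\mu$. For $n\neq2d$, the comparison uses the theorem that the reciprocal coherences of $W$ and of its Naimark complement are odd integers~\cite{LS}. For $n=2d$, a different computation covers $d\geq5$, Gerzon's bound excludes $d=2$, the value $d=4$ is checked directly, and $d=3$ needs its own switching argument.

\subsection{Our approach: Affine dependence}

We choose the row indexed by a largest coefficient of an affine dependence among the columns. The resulting sign counts are already expressed in terms of $1/\mu$, and they are exactly the counts needed to force an error. Hence there is no comparison to make and there are no cases. We bypass \cite[Proposition~13]{IJKM} and do not reprove it: it describes nearly every row of an ETF's Gram matrix, whereas the threshold requires only one row.

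\subsection{Related work}

Our ingredients are classical. Choosing an affine dependence among $d+2$ points is the first step in the proof of Radon's theorem~\cite{Radon}. Examining the largest entry of a null vector is the argument behind Gershgorin's theorem, and hence behind the coherence bound on the size of a linearly dependent set~\cite{DE}. In the study of equiangular lines, it is well known that $(1/\mu-1)/2$ is an eigenvalue of the graph of negative inner products when $n>d+1$; see, e.g.,~\cite{JTYZZ}. In that language, Lemma~\ref{lem:row} is the usual proof that eigenvalues are bounded by the maximum degree, applied to this graph and to its complement. What we add is the observation that a shared eigenvector gives both degree bounds at the same vertex, and that this settles the recovery threshold.

The condition $(2k-1)\mu<1$ is a familiar guarantee for sparse recovery~\cite{DE,Tropp}, and Cai, Wang, and Xu~\cite{CWX} showed by example that it cannot be relaxed. The threshold below says that, for the present decoder, it cannot be relaxed for \emph{any} equiangular matrix with $n>d+1$. Worst-case recovery by more general linear or affine readouts is studied in~\cite{BST,GKP}. We know of no earlier proof of the ETF threshold other than the one in~\cite{IJKM}.

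\section{Worst-Case Support Model}\label{sec:model}

Throughout, $G:=W^\top W$. The vector $\ReLU(Gx+b)$ has the same support as $x\in\{0,1\}^n$ precisely when
\begin{equation}\label{eq:recover}
(Gx)_i\leq -b_i\quad\text{whenever }x_i=0,
\qquad
(Gx)_i>-b_i\quad\text{whenever }x_i=1.
\end{equation}
The following two parameters were introduced in~\cite{IJKM}.

\begin{definition}
For $W\in\bR^{d\times n}$, write $k(W)$ for the largest $k\in\{0,\ldots,n\}$ such that a single $b\in\bR^n$ satisfies~\eqref{eq:recover} for all $x\in\{0,1\}^n$ with $\|x\|_0\leq k$. Write $k'(W)$ for the largest $k\in\{0,\ldots,n\}$ such that all principal $k\times k$ submatrices of $G$ are strictly diagonally dominant, that is,
\[
\sum_{j\in S\setminus\{i\}}|G_{ij}|<G_{ii}
\qquad\text{whenever } i\in S\subseteq[n]\text{ and }|S|=k.
\]
\end{definition}

We can now state the results. The tight case of the first is~\cite[Theorem~9]{IJKM}, and the second is~\cite[Theorem~8]{IJKM}.

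\begin{thm}\label{thm:main}
If $W\in\bR^{d\times n}$ is equiangular with coherence $\mu$ and $n>d+1$, then
\[
k'(W)=\bigg\lceil\frac1\mu\bigg\rceil
\qquad\text{and}\qquad
k(W)=\bigg\lfloor\frac{k'(W)}{2}\bigg\rfloor.
\]
If $W$ is moreover an ETF, then $k'(W)=\Big\lceil\sqrt{\frac{d(n-1)}{n-d}}\,\Big\rceil$.
\end{thm}

\begin{thm}\label{thm:gauss}
Let $n\geq d\geq100$, and draw the entries of $W\in\bR^{d\times n}$ independently from $N(0,1)$. With probability at least $0.9$,
\[
\bigg\lfloor\frac12\sqrt{\frac{d}{\log(40n^2)}}\bigg\rfloor
\leq k'(W)\leq
\bigg\lceil\frac32\sqrt{5d}\bigg\rceil.
\]
\end{thm}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first find the row in which recovery will fail.

\begin{lem}\label{lem:row}
If $W\in\bR^{d\times n}$ is equiangular with coherence $\mu$ and $n>d+1$, then for some $i\in[n]$, the sets $P:=\{j\neq i:G_{ij}=\mu\}$ and $N:=\{j\neq i:G_{ij}=-\mu\}$ satisfy
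\[
|P|\geq\frac{1/\mu+1}{2},
\qquad
|N|\geq\frac{1/\mu-1}{2}.
\]
\end{lem}

\begin{proof}
Since $n>d+1$, the $d+1$ linear equations $Wv=0$ and $\one^\top v=0$ have a nonzero solution $v\in\bR^n$. Divide $v$ by an entry $v_i$ of largest absolute value, so that $v_i=1$ and $|v_j|\leq1$ for all $j$. The equations $\one^\top v=0$ and $(Gv)_i/\mu=0$ read
\[
1+\sum_{j\in P}v_j+\sum_{j\in N}v_j=0,
\qquad
\frac1\mu+\sum_{j\in P}v_j-\sum_{j\in N}v_j=0.
\]
Adding and subtracting them gives
\[
\frac{1/\mu+1}{2}=-\sum_{j\in P}v_j\leq|P|,
\qquad
\frac{1/\mu-1}{2}=\sum_{j\in N}v_j\leq|N|.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $i$, $P$, and $N$ from Lemma~\ref{lem:row}. A principal $k\times k$ submatrix of $G$ is strictly diagonally dominant exactly when $(k-1)\mu<1$, that is, when $k\leq\lceil1/\mu\rceil$. Since $1/\mu\leq|P|+|N|<n$, this gives $k'(W)=\lceil1/\mu\rceil$. Put $r:=\lfloor k'(W)/2\rfloor$, so that
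\begin{equation}\label{eq:r}
2r-1<\frac1\mu\leq2r+1.
\end{equation}

\medskip\noindent
\textbf{Recovery succeeds at sparsity $r$.}
Let $x\in\{0,1\}^n$ with $\|x\|_0\leq r$. If $x_j=0$, then $(Gx)_j\leq r\mu$. If $x_j=1$, then $(Gx)_j\geq1-(r-1)\mu>r\mu$ by~\eqref{eq:r}. Hence $b=-r\mu\one$ satisfies~\eqref{eq:recover}.

\medskip\noindent
\textbf{Recovery fails at sparsity $r+1$.}
Lemma~\ref{lem:row} and~\eqref{eq:r} give $|P|>r$ and $|N|>r-1$. Let $x$ be the indicator vector of $r+1$ members of $P$, and let $y$ be the indicator vector of $i$ together with $r$ members of $N$. Both have $r+1$ nonzero entries, and by~\eqref{eq:r},
\[
(Gx)_i=(r+1)\mu\geq1-r\mu=(Gy)_i.
\]
But $x_i=0$ and $y_i=1$, so~\eqref{eq:recover} would require $(Gx)_i\leq-b_i<(Gy)_i$. Thus no bias recovers both, and $k(W)=r$.

\medskip
Finally, if $W$ is an ETF, then taking traces shows that $WW^\top=\frac ndI$. Therefore $1+(n-1)\mu^2=\|W^\top w_1\|^2=\frac nd$, which rearranges to $1/\mu=\sqrt{d(n-1)/(n-d)}$.
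\end{proof}

\begin{rem}
The hypothesis $n>d+1$ served only to produce $v$, whose existence also forces $\mu>0$. Thus Lemma~\ref{lem:row} and Theorem~\ref{thm:main} hold for every equiangular matrix with affinely dependent columns. The square from the introduction attains both bounds in the lemma, and the tetrahedron shows that linear dependence would not suffice.
\end{rem}

\section{Proof of Theorem~\ref{thm:gauss}}\label{sec:gauss}

As in~\cite{IJKM}, we condition on one column, use a union bound for the lower estimate, and inspect a single row for the upper estimate. We shorten the argument by averaging over the norm of the column instead of truncating it. This removes the need for chi-squared tail bounds, order statistics, and Hoeffding's inequality. It proves the theorem as stated, though not the exponentially small failure probability in the auxiliary result~\cite[Proposition~11]{IJKM}.

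\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By rotation invariance, for each fixed $i$, the variables $Z_{ij}:=\ip{w_i}{w_j}/\|w_i\|$ with $j\neq i$ are standard normal and are independent of each other and of $w_i$. Let $k$ and $\ell$ denote the claimed lower and upper bounds.

\medskip\noindent
\textbf{Lower bound.}
We may assume $k\geq1$. If $k'(W)<k$, then $|Z_{ij}|\geq\|w_i\|/k$ for some $i\neq j$. A standard normal $Z$ satisfies $\bP\{|Z|\geq t\}\leq e^{-t^2/2}$ and $\bE e^{-tZ^2/2}=(1+t)^{-1/2}$ for $t\geq0$. Since also $1+t\geq e^{t/2}$ on $[0,1]$,
\[
\bP\big\{|Z_{ij}|\geq\|w_i\|/k\big\}
\leq\bE e^{-\|w_i\|^2/(2k^2)}
=(1+k^{-2})^{-d/2}
\leq e^{-d/(4k^2)}
\leq\frac{1}{40n^2}.
\]
Summing over $(i,j)$ gives $\bP\{k'(W)<k\}\leq1/40$.

\medskip\noindent
\textbf{Upper bound.}
The definition of $\ell$ and the hypothesis $n\geq d\geq100$ give $\sqrt d\leq0.3\ell$ and $34\leq\ell<n$. If $k'(W)>\ell$, then diagonal dominance in row $n$ forces
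\[
Y:=\sum_{j=1}^{\ell}|Z_{nj}|-\|w_n\|<0.
\]
We have $\bE\|w_n\|\leq\sqrt d$ and $\Var\|w_n\|\leq\bE(\|w_n\|-\sqrt d)^2\leq\bE(\|w_n\|^2-d)^2/d=2$. Consequently,
\[
\bE Y\geq\big(\sqrt{2/\pi}-0.3\big)\ell\geq0.49\ell,
\qquad
\Var Y\leq(1-2/\pi)\ell+2\leq\ell/2.
\]
Chebyshev's inequality now gives $\bP\{k'(W)>\ell\}\leq1/(2\cdot0.49^2\cdot34)<1/16$.

\medskip
The two failure probabilities sum to less than $1/40+1/16<0.1$.
\end{proof}

\end{document}
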